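# Nonseparable Markovian Covariances for Stochastic Kriging on Lattices: A Classification in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic kriging becomes much cheaper when the inverse of the covariance matrix is sparse and explicit. Ding and Zhang (2018) obtained both properties on lattice designs by multiplying one-dimensional Markovian covariance functions. We ask which continuous, strictly positive definite covariance functions, separable or not, have the same sparsity: on every lattice, the inverse should link only neighboring points. We give a complete answer for open rectangles in the plane. On every compact subrectangle, and up to rescaling and reflection, such a function belongs to one of three explicit families. These are Brownian sheets grown outward from a point, certain sheets of that kind pinned at two opposite corners, and pairs of Markov processes coupled through a sheet whose intensity they constrain. In any fixed dimension, this sparsity allows the inverse and the determinant on an $n$-point lattice to be computed in $\mathcal O(n)$ operations. We also prove that the only stationary examples on $\mathbb R^D$ are the separable exponential covariances, and we construct nonstationary examples on the cube that agree with an exponential covariance on every axis-parallel hyperplane.

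## 1 Introduction

A stochastic simulation model is often too slow to be run at every input of interest. One therefore runs it on a finite design and predicts the other responses with a metamodel. In stochastic kriging (SK; Ankenman et al. 2010), the response surface is modeled as a Gaussian process. Fitting and prediction require solving linear systems in the covariance matrix of the $n$ design points, for which a standard dense solver needs $\mathcal O(n^3)$ operations.

Ding and Zhang (2018) reduce this cost through the choice of covariance function. In one dimension, their *Markovian covariance functions* (MCFs) $p(x\wedge x')q(x\vee x')$ have tridiagonal precision matrices, that is, tridiagonal inverse covariance matrices. They generate MCFs from Sturm–Liouville equations. Lacking a counterpart of that theory in $D$ dimensions, they multiply one-dimensional MCFs and take the design to be a lattice. The precision matrix of such a *composite* MCF links each design point to at most $3^D-1$ neighbors.

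This construction restricts both the design and the covariance. Later work has relaxed the first restriction. The second also matters, because a product forces the correlation along one input to be the same at every level of the others. We keep the lattice and ask: *which covariance functions have nearest-neighbor precision matrices on every lattice?* We call them *lattice-Markovian covariance functions* (LMCFs). On a single lattice, any positive definite matrix with the right zeros would do. The difficulty is that deleting a row or column of design points normally fills in the precision matrix, and for an LMCF this must never happen.

### 1.1 Main Contributions

Throughout, covariance functions are continuous and strictly positive definite. No differentiability is assumed.

First, we construct three families of LMCFs in the plane, which we call star sheets, pinned sheets, and coupled sheets. Each contains nonseparable members. The first two extend the Brownian sheet and the Gaussian limit of the bivariate empirical process. We have not seen the third elsewhere.

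Second, we prove that the list is complete. A covariance function on an open rectangle is an LMCF if and only if, on every compact subrectangle, it belongs to one of the three families up to rescaling and reflection (Theorem 4). This is the main result. The proof finds a center from which dependence spreads outward and derives a normal form for all the precision matrices.

Third, we treat stationary covariances in every dimension. The only stationary LMCFs on $\mathbb R^D$ are the separable exponential covariances (Theorem 5). This extends the characterization of the Ornstein–Uhlenbeck (O-U) process by Doob (1942). Without stationarity, an LMCF on the cube need not be separable even if its restriction to every axis-parallel hyperplane is (Proposition 4). We do not classify the nonstationary LMCFs for $D\ge3$.

### 1.2 Related Literature

In one dimension, the relation between the Markov property, the form $p(x\wedge x')q(x\vee x')$, and tridiagonal inverses is classical (Mehr and McFadden 1965, Gantmacher and Krein 2002). Recent work in that setting concerns estimation under the Markov constraint (Naepels and Panaretos 2026) and endpoint conditions (Raket 2026). In higher dimensions, Plumlee (2014) and Ding and Zhang (2024) replace lattices by sparse grids, and Chen et al. (2022) allow smoother factors. All three retain the product form. The finite element method of Lindgren et al. (2011) does not need that form, but its sparse matrices are approximations; see Guinness (2022).

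Several Markov properties have been studied for random fields. The germ and sharp properties (Pitt 1971, Dalang and Walsh 1992) condition on the field near or on a whole boundary, whereas a design reveals finitely many values. The closest earlier work is on the $*$-Markov property (Nualart and Sanz 1979, Korezlioglu et al. 1981, Balança 2015). There, the value at the upper right vertex of a rectangle depends on the past only through the other three vertices. The basic Gaussian examples are rescaled Brownian sheets with a general intensity, which are our star sheets centered at a corner. Our property singles out no direction of time. The possible orientations have to be derived, and they may vary over the domain.

Finally, Pickard (1980) and Champagnat et al. (1998) study stationary Markov fields on a fixed rectangular lattice. Factorizations like the one in Proposition 1 are familiar from that literature. What drives our classification is the additional demand of consistency over all lattices in a continuous domain.

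We define LMCFs in §2, construct the three families in §3, and prove the classification in §4. Higher dimensions are treated in §5, and §6 concludes. Two proofs are placed in the Appendices.

## 2 Stochastic Kriging on Lattices

Let $Z$ be a centered Gaussian process with covariance function $k$ on a box in $\mathbb R^D$, that is, on a product of nondegenerate intervals. Inequalities, minima $\wedge$, maxima $\vee$, and medians of points are taken coordinatewise. We write $[u,v]$ for the closed box spanned by $u$ and $v$. The following is part of our definition of a covariance function.

**Assumption 1.** The function $k$ is continuous, and $K_X=(k(u,v))_{u,v\in X}$ is positive definite for every finite set $X$.

Put $Q_X=K_X^{-1}$ and $\mathcal E_X(f)=f^\intercal Q_Xf$. If $X\subset X'$, then $\mathcal E_X(f)$ is the minimum of $\mathcal E_{X'}$ over all extensions of $f$.

With independent simulation errors whose variances form the positive diagonal matrix $\Sigma$, the SK predictor and likelihood involve

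$$
(K_X+\Sigma)^{-1}=Q_X-Q_X(Q_X+\Sigma^{-1})^{-1}Q_X. \tag{1}
$$

Thus, if $Q_X$ is sparse and explicit, only a sparse system has to be solved.

A *lattice* is a product $X=X_1\times\cdots\times X_D$ of finite nonempty sets. Two of its points are *neighbors* if, for every $i$, their $i$th coordinates are equal or consecutive in $X_i$.

**Definition 1.** A covariance function is an LMCF if, for every lattice $X$, $Q_X(u,v)=0$ whenever $u$ and $v$ are not neighbors.

The class is preserved by reflections of coordinates, by products over disjoint groups of coordinates, and by *rescaling*, which replaces $k(u,v)$ by $a(u)a(v)k(u,v)$ with $a$ continuous and positive.

Fix one coordinate and a lattice $S$ in the remaining ones. Let $Z(x,S)$ be the vector of values on the slice at level $x$, and let $K_{xx'}=\operatorname{Cov}(Z(x,S),Z(x',S))$.

**Lemma 1.** *A covariance function is an LMCF if and only if $x\mapsto Z(x,S)$ is Markov for every coordinate and every $S$, or equivalently,*

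$$
K_{x_1x_3}=K_{x_1x_2}K_{x_2x_2}^{-1}K_{x_2x_3},\qquad x_1<x_2<x_3. \tag{2}
$$

*In that case $\det K_{xx'}>0$ for all $x,x'$.*

*Proof.* Definition 1 says that $Q_X$ is block tridiagonal with respect to the slices in each direction. For a nondegenerate Gaussian vector, this means that the slices form a Markov chain (Rue and Held 2005, Chapter 2), and (2) is the covariance form of the Markov property. On a compact interval, $\det K_{xx'}>0$ for all sufficiently close $x,x'$ by continuity. Taking determinants in (2) extends this to all pairs. ∎

In particular, the restriction of an LMCF to an axis-parallel line is an MCF $p(x\wedge x')q(x\vee x')$ with $p,q>0$. Its precision entries between consecutive points are negative.

Sparsity on every lattice already implies an explicit inverse.

**Proposition 1.** *Let $k$ be an LMCF and let $X$ have at least two points in each direction. Let $C$ range over the products $C_1\times\cdots\times C_D$ in which $C_i$ is either a pair of consecutive points of $X_i$ or a single non-extreme point. Let $j(C)$ be the number of one-point factors. Then, with each $Q_C$ extended by zeros,*

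$$
Q_X=\sum_C(-1)^{j(C)}Q_C,\qquad \ln\det K_X=\sum_C(-1)^{j(C)}\ln\det K_C. \tag{3}
$$

*Proof.* The density of a Markov chain is the product of the densities of consecutive pairs divided by the product of the densities of the interior terms. Apply this in each direction in turn, and compare the quadratic and constant terms of the logarithms. ∎

*Remark 1.* Each $C$ has at most $2^D$ points. For fixed $D$, formula (3) therefore takes $\mathcal O(n)$ operations and evaluations of $k$. The system in (1) has the same sparsity pattern as for a composite MCF.

## 3 Nonseparable Markovian Covariance Functions

We begin with one example from each family. Let $F$ be the distribution function of a probability law with positive density on $[0,1]^2$.

*Example 1 (Brownian Sheet).* On $(0,1)^2$, let $k(u,v)=F(u\wedge v)$.

*Example 2 (Empirical Process Limit).* On $(0,1)^2$, let $k(u,v)=F(u\wedge v)-F(u)F(v)$.

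*Example 3 (Coupled O-U Processes).* On $[0,1]^2$, for $x\le x'$ and $y\le y'$, let

$$
\begin{aligned}
k((x,y'),(x',y))&=(e^{x}+e^{-y'}-1)(e^{-x'}+e^{y}-1),\\
k((x,y),(x',y'))&=k((x,y'),(x',y))-(e^{-x}-e^{-x'})(e^{-y}-e^{-y'}).
\end{aligned}
$$

In the rest of this section, $T$ is a compact box with lowest corner $z^-$ and highest corner $z^+$.

### 3.1 Star Sheets

A *star sheet* with center $o\in T$ is a covariance function of the form

$$
k(u,v)=G(\operatorname{med}(o,u,v)). \tag{4}
$$

For $o=z^-$ this is $G(u\wedge v)$, which covers Example 1 on compact subrectangles. A composite MCF is a rescaled star sheet, with $o=z^-$, $a=\prod_iq_i$, and $G=\prod_ip_i/q_i$.

On a lattice containing $o$, define the *outward increment* $\nabla f(u)$ by differencing $f$ in every coordinate with $u_i\ne o_i$. Each difference is the value at $u_i$ minus the value at the next lattice level toward $o_i$.

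**Theorem 1.** *Let $G$ be continuous. Then (4) satisfies Assumption 1 if and only if $\nabla G>0$ on every lattice containing $o$. In that case it is an LMCF, and on such lattices*

$$
\mathcal E_X(f)=\sum_{u\in X}\frac{(\nabla f(u))^2}{\nabla G(u)}. \tag{5}
$$

*Proof.* We use the factorization of Lindström (1969). Let $L(u,v)=1$ if $v\in[o,u]$ and $L(u,v)=0$ otherwise. Telescoping gives $L\nabla f=f$. Since $[o,u]\cap[o,v]=[o,\operatorname{med}(o,u,v)]$, we have $K_X=L\operatorname{diag}(\nabla G)L^\intercal$. This proves the criterion and (5).

Let $x_1<x_2<x_3$ be levels of coordinate $i$. If $x_2\ge o_i$, then (4) gives $K_{x_1x_3}=K_{x_1x_2}$ and $K_{x_2x_3}=K_{x_2x_2}$, so (2) holds. The case $x_2\le o_i$ is symmetric. ∎

### 3.2 Pinned Sheets

*Pinning* $k$ at a point $z$ with strength $c>-1/k(z,z)$ produces

$$
k(u,v)-\frac{c\,k(u,z)k(z,v)}{1+c\,k(z,z)}. \tag{6}
$$

For $c>0$, this is the posterior covariance after observing $Z(z)$ with error variance $1/c$. On any design containing $z$, pinning adds $c$ to the $(z,z)$ entry of the precision matrix. The permitted strengths are exactly those that preserve positive definiteness.

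We say that $k$ *factorizes* if $k(u,v)=p(u)q(v)$ for all $u\le v$ in $T$.

**Lemma 2.** *Pinning a factorizing LMCF at $z^+$ or $z^-$ gives a factorizing LMCF. It preserves the linear span of $p$ and $q$ and all off-diagonal entries of the lattice precision matrices.*

*Proof.* The factors have no zeros, and $k(\cdot,z^+)=q(z^+)p$. Pinning at $z^+$ therefore gives $k(u,v)+tp(u)p(v)$ for some $t$, with factors $p$ and $q+tp$. If $z$ is the highest point of a lattice $X$, then $p|_X$ is a multiple of column $z$ of $K_X$. By the Sherman–Morrison formula, only $Q_X(z,z)$ changes. The case of $z^-$ is symmetric. ∎

Now let $D=2$. A star sheet is *balanced* if

$$
G(x,y)G(o)=G(x,o_2)G(o_1,y)\quad\text{whenever }(x-o_1)(y-o_2)<0. \tag{7}
$$

This places no restriction on the other two quadrants. A *pinned sheet* is obtained by pinning a balanced star sheet at $z^+$ and $z^-$, in either order and with zero strengths allowed. On compact subrectangles, Example 2 arises from Example 1 by pinning at $z^+$ with strength $1/(1-F(z^+))$.

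**Theorem 2.** *A planar star sheet factorizes if and only if it is balanced. Every pinned sheet is an LMCF.*

*Proof.* Under (7), for $u\le v$,

$$
G(\operatorname{med}(o,u,v))=G(u\vee o)\,G(v\wedge o)/G(o).
$$

Indeed, the median $m$ satisfies $m\vee o=u\vee o$ and $m\wedge o=v\wedge o$, so the identity is either trivial or (7) at $m$. Conversely, factorization gives $k(u,v)k(m,m)=k(u,m)k(m,v)$ for $u\le m\le v$. Taking $u=m\wedge o$ and $v=m\vee o$ yields (7). The last statement follows from Lemma 2. ∎

### 3.3 Coupled Sheets

Let $T=[0,b_1]\times[0,b_2]$. For $i=1,2$, let $k_i$ be an MCF on $[0,b_i]$ whose factors satisfy $p_i(0)=q_i(0)=1$. Let $\xi$ and $\eta$ have these covariances, with $\xi(0)=\eta(0)$, and let them be conditionally independent given that value. Let $W$ be independent of both, with covariance $F(u\wedge v)$. Here $F$ is continuous, vanishes on the two axes, and has positive mixed increments over all nondegenerate rectangles. Set

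$$
Z(x,y)=\xi(x)+\eta(y)-\xi(0)+W(x,y).
$$

With $\bar p_i=p_i-1$ and $\bar q_i=q_i-1$, the covariance at $u=(x,y)$ and $v=(x',y')$ is

$$
k(u,v)=k_1(x,x')+k_2(y,y')-1+\bar q_1(x)\bar q_2(y')+\bar q_1(x')\bar q_2(y)+F(u\wedge v). \tag{8}
$$

Assumption 1 holds because the values on the axes and the mixed increments form a nondegenerate Gaussian vector on each lattice containing the origin.

Put $F_0(x,y)=\bar p_1(x)\bar p_2(y)-\bar q_1(x)\bar q_2(y)$. We call (8) a *coupled sheet* if

$$
F(x,y)=F_0(x,y)\quad\text{whenever $q_1$ is nonconstant on $[x,b_1]$ or $q_2$ is nonconstant on $[y,b_2]$.} \tag{9}
$$

Example 3 has $p_i(t)=e^t$, $q_i(t)=e^{-t}$, and $F=F_0$, whose mixed derivative is $2\sinh(x+y)$.

**Theorem 3.** *The covariance function (8) is an LMCF if and only if (9) holds.*

*Proof.* Expanding (8) shows that, for $x\le x'$ and $y\le y'$,

$$
k((x,y'),(x',y))=[p_1(x)+\bar q_2(y')]\,[q_1(x')+\bar p_2(y)]+(F-F_0)(x,y). \tag{10}
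$$

Suppose that $k$ is an LMCF. On the vertical line at $x$, the covariance matrix between levels $0,y$ and levels $y',y''\ge y$ has rank one. By (10), its determinant is

$$
q_1(x)\,(F-F_0)(x,y)\,[q_2(y')-q_2(y'')].
$$

Together with the same argument on horizontal lines, this gives (9).

Conversely, assume (9). By symmetry, it suffices to show that $y\mapsto Z(S,y)$ is Markov for every finite $S$. For $y'>y$, the conditional expectation of $Z(x,y')$ given the field on $[0,b_1]\times[0,y]$ is

$$
Z(x,y)+\left(\frac{q_2(y')}{q_2(y)}-1\right)\eta(y).
$$

If $q_2$ is constant on $[y,b_2]$, there is nothing more to prove. Otherwise $F=F_0$ on $[0,b_1]\times[0,y]$. Let $x_0=\min S$. Applying (10) at the points $(0,y)$ and $(x_0,y)$ shows that

$$
\eta(y)-\frac{q_2(y)}{p_1(x_0)+\bar q_2(y)}\,Z(x_0,y)
$$

is uncorrelated with $Z(x,t)$ for all $x\in S$ and $t\le y$. The denominator is nonzero, being a factor of $\operatorname{Var}Z(x_0,y)$. Hence the conditional expectation of $Z(S,y')$ given $\{Z(S,t):t\le y\}$ depends only on $Z(S,y)$. ∎

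The second and third constructions each give something new. The proof of the next statement is in Appendix B.

**Proposition 2.** *Up to rescaling and reflection, Example 2 with $F(x,y)=xy(x+y)/2$ is not a star sheet on any rectangle, and Example 3 is neither a star sheet nor a pinned sheet.*

## 4 Classification in the Plane

**Theorem 4.** *Let $k$ satisfy Assumption 1 on an open rectangle in $\mathbb R^2$. Then $k$ is an LMCF if and only if its restriction to every compact subrectangle is, after translating and reflecting the coordinates if necessary, a rescaling of a star sheet, a pinned sheet, or a coupled sheet.*

Sufficiency follows from Theorems 1–3, since every lattice lies in a compact subrectangle. The rest of this section proves necessity. We use compass directions for the vertices of rectangles.

### 4.1 Existence of a Center

Let $k$ be an LMCF on a compact rectangle $I\times J$. Let $S\subset J$ be finite and nonempty, and let $L$ be a connected component of $J\setminus S$. Define the kriging residuals

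$$
r_x(y)=Z(x,y)-\mathbb E[Z(x,y)\mid Z(x,S)],\qquad y\in L.
$$

Call $x$ *left-clean* if all these residuals are uncorrelated with $Z(x',S)$ for every $x'<x$ in $I$. Define *right-clean* in the same way with $x'>x$.

**Lemma 3.** *The left-clean points form a closed interval containing $\min I$, and the right-clean points form a closed interval containing $\max I$. The two intervals cover $I$, so some point belongs to both.*

*Proof.* Let $x_1<x<x_3$, $u\in\{x_1\}\times S$, and $v\in\{x_3\}\times S$. Put $f(y)=\operatorname{Cov}(Z(u),r_x(y))$ and $g(y)=\operatorname{Cov}(Z(v),r_x(y))$. For a finite $Y\subset L$, compute $k(u,v)$ from (2), once with $S$ and once with $S\cup Y$. Subtraction gives

$$
f(Y)^\intercal\,\Gamma^{-1}g(Y)=0,
$$

where $\Gamma$ is the covariance matrix of $r_x(Y)$.

Taking $Y=\{y\}$ gives $f(y)g(y)=0$. If $f(y)\ne0$ and $g(y')\ne0$, then $y\ne y'$, and taking $Y=\{y,y'\}$ gives $\Gamma^{-1}(y,y')=0$. This is impossible, since that number is the precision entry of two consecutive points of $\{x\}\times(S\cup Y)$. Thus $f\equiv0$ or $g\equiv0$. As $u$ and $v$ were arbitrary, $x$ is left-clean or right-clean.

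Next, let $x$ be left-clean and $x_1<x_0<x$. Since $r_x(y)$ is uncorrelated with $Z(x_0,S)$, its projection onto the span of $Z(x_0,S\cup\{y\})$ is $\beta r_{x_0}(y)$ for some $\beta$. The nonsingularity in Lemma 1 gives $\beta\neq0$. By (2),

$$
0=\operatorname{Cov}(Z(x_1,S),r_x(y))=\beta\operatorname{Cov}(Z(x_1,S),r_{x_0}(y)).
$$

So $x_0$ is left-clean. The point $\min I$ is vacuously left-clean, and closedness follows from continuity. The right-clean case is symmetric. ∎

A nondegenerate rectangle is *regular at a vertex* $v$ if the values at the two adjacent vertices $v_1,v_2$ are conditionally independent given $Z(v)$, that is,

$$
k(v_1,v_2)k(v,v)=k(v_1,v)k(v,v_2).
$$

This property is invariant under rescaling. For $S=\{y\}$ and $L=(y,\max J]$, the point $x$ is right-clean exactly when all rectangles with southwest vertex $(x,y)$ are regular there. It is left-clean exactly when all rectangles with southeast vertex $(x,y)$ are regular there.

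### 4.2 Normal Form of the Precision Matrices

From now on, $k$ is an LMCF on an open rectangle containing the compact rectangle $T=I\times J$. Applying Lemma 3 with a two-point set $S$ yields the following lemma, proved in Appendix A.

**Lemma 4.** *There are a point $o\in T$ and a rescaling of $k|_T$ with the following property. Suppose that $o_1\le x<x'$ or $x'<x\le o_1$ in $I$, and let $S\subset J$ be finite with at least two points. Then the blocks of the precision matrix of $\{x,x'\}\times S$ satisfy*

$$
Q_{x'x}=-Q_{x'x'}-\Lambda,
$$

*where $\Lambda$ is diagonal and only its first and last diagonal entries can be nonzero. The same holds with the two coordinates exchanged.*

We fix this center and this rescaling. The *axes* are the horizontal and vertical segments of $T$ through $o$. A corner of $T$ is *free* if it lies on neither axis. A lattice in $T$ is *full* if it contains $o$ and the four corners. For a cell $R$ and an edge $e$ of a lattice, $\Delta_Rf$ denotes the mixed increment over $R$ and $\Delta_ef$ the increment along $e$.

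**Proposition 3.** *On every full lattice $X$,*

$$
\mathcal E_X(f)=\sum_{\text{cells }R}w_R(\Delta_Rf)^2+\sum_{\text{edges }e\text{ on the axes}}w_e(\Delta_ef)^2+\sum_{u\in X}\kappa_uf(u)^2, \tag{11}
$$

*where*

1. *all $w_R$ and $w_e$ are positive;*
2. *$\kappa_u=0$ unless $u=o$, $u$ is a corner, or $u$ lies on an axis that is a side of $T$;*
3. *at a free corner $z$, the coefficient $\kappa_z$ does not depend on $X$.*

*Proof.* The coefficients in (11) are unique. Indeed, $w_R$ is the entry of $Q_X$ between opposite vertices of $R$, and the others can then be read off.

**Step 1 (At least three points in each direction).** Let $X=X_1\times S$. By the Markov property,

$$
\mathcal E_X=\mathcal E_{\{o_1\}\times S}+\sum\left(\mathcal E_{\{x,x'\}\times S}-\mathcal E_{\{x\}\times S}\right),
$$

where the sum is over consecutive columns with $x$ nearer to $o_1$. Fix one summand. Let $f,f'$ be the values on its two columns, and put $N=Q_{x'x'}$. The summand is the quadratic form of the conditional law of the second column given the first. By Lemma 4, it equals

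$$
(f'-f-N^{-1}\Lambda f)^\intercal N(f'-f-N^{-1}\Lambda f),
$$

which can be rearranged as

$$
(f'-f)^\intercal(N+\Lambda)(f'-f)-f'^\intercal\Lambda f'+f^\intercal(\Lambda+\Lambda N^{-1}\Lambda)f.
$$

The summand links only neighboring points. Since $|S|\ge3$, the entry of $\Lambda N^{-1}\Lambda$ between the first and last levels must vanish. The last two terms are therefore diagonal and supported on the top and bottom rows. The matrix $N+\Lambda$ is tridiagonal, so the first term is a linear combination of squares of cell increments and squares of horizontal edge increments.

Subtract all the cell terms from $\mathcal E_X$ and call the remainder $\mathcal R$. It consists of $\mathcal E_{\{o_1\}\times S}$, squares of horizontal increments, and diagonal terms on the top and bottom rows. Hence its entries on vertical edges are negative on the vertical axis and zero elsewhere. Its matrix row sums vanish outside the vertical axis and the top and bottom sides.

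Exchanging the coordinates gives the same cell coefficients, because they are entries of $Q_X$. It therefore gives the same $\mathcal R$ and the corresponding statements about horizontal edges and row sums. Taking $\kappa$ to be the vector of row sums proves (11), property 2, and $w_e>0$.

**Step 2 (Coarsening).** Delete a column that is neither a side nor an axis, by minimizing (11) over its values. As variables, use its value on the horizontal axis and one cell increment from each pair of cells being merged. The minimization then separates.

Two cell weights $w_1,w_2$ are replaced by $w_1w_2/(w_1+w_2)$. On the axis, let $w_1,w_2$ instead be the two edge weights and let $\kappa$ be the diagonal coefficient of the deleted point. With $d=w_1+w_2+\kappa$, the new edge weight is $w_1w_2/d$, and the two adjacent axis points gain diagonal coefficients $\kappa w_1/d$ and $\kappa w_2/d$. All denominators are positive because $\mathcal E_X$ is positive definite.

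Deleting columns, and likewise rows, thus preserves (11), property 2, the positivity of either kind of weight, and the coefficients at free corners. Any two full lattices have a common refinement covered by Step 1. This proves everything except $w_R>0$.

**Step 3 (Positivity).** Let $R$ be a cell, let $v$ be its vertex farthest from $o$, and let $z$ be the free corner of its quadrant. The indicator $f$ of $[v,z]$ has $(\Delta_Rf)^2=1$ and $\mathcal E_X(f)=w_R+\kappa_z$. By the Cauchy–Schwarz inequality,

$$
1\le\operatorname{Var}(\Delta_RZ)\,(w_R+\kappa_z).
$$

The variance tends to zero uniformly with the mesh, while $\kappa_z$ is fixed. So all $w_R$ are positive on sufficiently fine lattices, and by Step 2 on all full lattices. ∎

### 4.3 The Case without Corner Terms

**Lemma 5.** *Suppose that an LMCF on $T$ satisfies the conclusions of Proposition 3, with $\kappa_z=0$ at every free corner. If $o$ is a corner, it is a constant multiple of a coupled sheet with origin $o$, after reflection if necessary. Otherwise it is a rescaled star sheet.*

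*Proof.* The axis values and the cell increments form a system of coordinates for $f$. By (11), the cell increments of $Z$ are independent of each other and of the axis values. Hence

$$
W(x,y)=Z(x,y)-Z(x,o_2)-Z(o_1,y)+Z(o)
$$

is independent of the axis values and has covariance $F(\operatorname{med}(o,u,v))$, where $F=\operatorname{Var}W$. Formula (11) also shows that the two axis processes are conditionally independent given $Z(o)$. On an axis that is not a side, the edge increments are independent of each other and of the other axis.

**Case 1 ($o$ is a corner).** After dividing by $\operatorname{Var}Z(o)$, the covariance has the form (8). Theorem 3 applies.

**Case 2 ($o$ is interior).** All outward increments $\nabla Z(u)$ are independent, so (4) holds with $G=\operatorname{Var}Z$.

**Case 3 ($o$ is on a side but is not a corner).** We may take this to be the bottom side. Write $p,q$ for the factors of the covariance along it. The field $Z(x,y)-Z(x,o_2)$ is independent of that side and has covariance $H(\operatorname{med}(o,u,v))$, where $H$ is its variance function. Therefore, for $x\le x'$ and $t=y\wedge y'>o_2$,

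$$
k((x,y),(x',y'))=p(x)q(x')+p_t(x)q_t(x'), \tag{12}
$$

with $p_t(x)=H(x\vee o_1,t)$ and $q_t(x)=H(x\wedge o_1,t)/H(o_1,t)$. For $t=o_2$, the second term is absent.

The horizontal line at level $t$ is Markov. So, for each $s\in I$, the right side of (12) has rank one on $x\le s\le x'$. Each of its $2\times2$ minors is the product of a minor of $(p,p_t)$ and a minor of $(q,q_t)$. Hence at least one of the following holds:

- (a) $p_t/p$ is constant on $[\min I,s]$;
- (b) $q_t/q$ is constant on $[s,\max I]$.

For $s\ge o_1$, condition (b) does not depend on $t$. For $s\le o_1$, condition (a) does not. Thus every $s$ satisfies (a) for all $t$ or (b) for all $t$. These two sets of points $s$ are closed and nonempty, so they share a point $s^*$.

Put $b(x)=p(x\wedge s^*)q(x\vee s^*)$ and divide (12) by $b(x)b(x')$. For fixed $t$, the quotient depends only on $x$ if $s^*\le x$, only on $x'$ if $x'\le s^*$, and on neither if $x\le s^*\le x'$. It is therefore a star sheet with center $(s^*,o_2)$. ∎

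### 4.4 Removing the Corner Terms

We need a test for regularity. Let $z$ be a vertex of a rectangle with adjacent vertices $v_1,v_2$. Suppose that the precision matrix $Q$ of the four vertices satisfies

$$
Q(v_1,v_2)=w,\qquad Q(z,v_i)=-w-w_i,\qquad Q(z,z)=w+w_1+w_2+\kappa.
$$

Eliminating $z$ leaves the $(v_1,v_2)$ entry $w-(w+w_1)(w+w_2)/Q(z,z)$. Hence

$$
\text{the rectangle is regular at the vertex opposite }z\iff w\kappa=w_1w_2. \tag{13}
$$

If $z$ is a corner of $T$ and the rectangle is the corner cell of a full lattice, then (3) shows that these entries can be read from (11). For $z\neq o$, at most one of the two edges at $z$ lies on an axis, so $w_1w_2=0$. *Such a corner cell is therefore regular at the vertex opposite $z$ if and only if $\kappa_z=0$.*

*Proof of necessity in Theorem 4.* By Lemma 5, we may assume that $\kappa_z\ne0$ at some free corner. After reflection, this corner is $z^+$.

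**Step 1 ($k$ factorizes).** If $o\le m$ and $m$ is strictly below $z^+$ in both coordinates, then $[m,z^+]$ is the corner cell of a full lattice. It is therefore not regular at $m$.

Fix $x\in[o_1,\max I)$. By Lemma 3 with the coordinates exchanged, the levels $y$ for which all rectangles with southwest vertex $(x,y)$ are regular there form an interval containing $\max J$. This interval misses $[o_2,\max J)$, so it contains no $y<\max J$.

Now fix $y<\max J$ and apply Lemma 3 with $S=\{y\}$ and $L=(y,\max J]$. We have just seen that no $x\in[o_1,\max I)$ is right-clean. So only $\max I$ is right-clean, and every $x$ is left-clean. Hence every rectangle is regular at its southeast vertex. By symmetry, it is also regular at its northwest vertex.

For $u\le v$, the correlation $\rho(u,v)$ is thus the product of the correlations along either two-segment increasing path from $u$ to $v$. Along a line, correlations are positive and multiplicative. For $u\le m\le v$, flipping the path across the rectangle $[(m_1,u_2),(v_1,m_2)]$ gives $\rho(u,v)=\rho(u,m)\rho(m,v)$. So $k$ factorizes, with $p(u)=k(u,z^+)$ and $q(v)=k(v,v)/k(v,z^+)$.

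**Step 2 (The smallest full lattice).** Let $X^0$ be the lattice generated by $o$ and the corners. On $X^0$, the coefficient $\kappa$ is supported on $o$ and the corners. The northwest and southeast corners differ from $o$, because $z^+$ is free. Step 1 and the corner test show that $\kappa$ vanishes at both.

We claim that $\kappa_o>0$ if $o\ne z^-$. By symmetry, assume $o_1>\min I$, and let $R$ be the cell northwest of $o$. Minimize (11) over the right column. The variables can be taken to be the increment along the eastern half-axis and the increments of the eastern cells. Their only other appearance is in $\kappa_{z^+}f(z^+)^2$, so the minimum is a multiple of $f(o_1,\max J)^2$. If $o_2>\min J$, also minimize over the bottom row, which similarly leaves a multiple of $f(\min I,o_2)^2$.

The resulting precision matrix on $R$ has the form required in (13), with $z=o$, $\kappa=\kappa_o$, and $w,w_1,w_2>0$. Since $R$ is regular at its northwest vertex, $\kappa_o=w_1w_2/w>0$.

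**Step 3 (Unpinning).** On $X^0$, change $\kappa_{z^+}$ to $0$. Change $\kappa_{z^-}$ to $0$ if $o\ne z^-$, and to $1$ if $o=z^-$. The resulting form is a sum of squares of all outward increments with positive weights, so it is positive definite. If either change is an increase, perform an increase first. The intermediate form then dominates either the initial or the final one. Both changes are therefore permitted pinnings.

By Lemma 2, they produce a factorizing LMCF $k_0$ on $T$. It satisfies the hypotheses of Lemma 5. If $o$ is not a corner, $k_0$ is a rescaled star sheet. If $o$ is a corner, then $o=z^-$ and $k_0$ is a multiple of (8). For (8), with $u=(0,y)$ and $v=(x,y)$,

$$
k(o,v)k(u,u)-k(o,u)k(u,v)=\bar q_1(x)\,q_2(y)\,[p_2(y)-q_2(y)]. \tag{14}
$$

Factorization makes the left side zero, and positive definiteness gives $p_2(y)>q_2(y)$ for $y>0$. So $q_1\equiv1$, and likewise $q_2\equiv1$. Then (8) is a function of $u\wedge v$, and $k_0$ is again a star sheet.

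In either case, the star sheet factorizes and is balanced by Theorem 2. Reversing the two pinnings recovers $k$. Pinning commutes with rescaling up to a change of strength, so $k$ is a rescaled pinned sheet. ∎

## 5 Higher Dimensions

Star sheets, Lemma 2, and products provide nonseparable LMCFs in every dimension. Theorem 4 also applies to each planar coordinate section of an LMCF on an open box. We now examine whether lower-dimensional sections determine the covariance.

Let $k(u,v)=e^{-\|u-v\|_1}+\varepsilon(u,v)$, where $\varepsilon$ is symmetric and vanishes whenever $u$ and $v$ share a coordinate. Take $x_1<x_2<x_3$, a lattice $S$ in the last $D-1$ coordinates, and $s,t\in S$. Put $u=(x_1,s)$, $v=(x_3,t)$, $\tau=x_2-x_1$, and $\tau'=x_3-x_2$. For $y\in S$, let

$$
f(y)=\varepsilon(u,(x_2,y)),\qquad g(y)=\varepsilon((x_2,y),v).
$$

Write $K_S$ for the exponential covariance matrix on $S$. Expanding the $(s,t)$ entry of (2) shows that it is equivalent to

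$$
\varepsilon(u,v)=e^{-\tau}g(s)+e^{-\tau'}f(t)+f^\intercal K_S^{-1}g. \tag{15}
$$

### 5.1 Stationary Covariance Functions

**Theorem 5.** *Let $k(u,v)=C(v-u)$ satisfy Assumption 1 on $\mathbb R^D$. Then $k$ is an LMCF if and only if $C(h)=\sigma^2\exp(-\sum_i\theta_i|h_i|)$ with $\sigma,\theta_1,\ldots,\theta_D>0$.*

*Proof.* These functions are composite MCFs, which gives sufficiency. We prove necessity by induction on $D$. For $D=1$, identity (2) says that the correlation is a continuous multiplicative function of the lag, hence exponential.

Let $D\ge2$. By induction, $C$ has the stated form on every coordinate hyperplane. Normalize the variance and the coordinates so that $\varepsilon(h)=C(h)-e^{-\|h\|_1}$ vanishes on those hyperplanes. Off them, define

$$
\Phi(h)=\frac{(-1)^{D-1}\varepsilon(h)}{\prod_i2\sinh|h_i|}.
$$

Since $\varepsilon$ is even, we may assume $h_1>0$. Apply (15) at levels $0,h_1,2h_1$, with $S=\prod_{i\ge2}\{0,h_i\}$, $s=0$, and $t=(h_2,\ldots,h_D)$. Then $f$ is supported at $t$ and $g$ at $s$, both with value $\varepsilon(h)$. Moreover, $K_S^{-1}(t,s)=\prod_{i\ge2}(-2\sinh|h_i|)^{-1}$. After simplification,

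$$
\Phi(2h_1,h_2,\ldots,h_D)=\delta_{\alpha_1}(\Phi(h)),
$$

where $\alpha_i=\tanh|h_i|$ and $\delta_\alpha(\phi)=\phi+\alpha\phi(\phi-1)$. The same relation holds in every coordinate.

Doubling $h_1$ and $h_2$ in either order gives the same point. On the other hand,

$$
\delta_{\alpha_1}(\delta_{\alpha_2}(\phi))-\delta_{\alpha_2}(\delta_{\alpha_1}(\phi))=\alpha_1\alpha_2(\alpha_2-\alpha_1)\,\phi^2(\phi-1)^2.
$$

Hence $\Phi(h)\in\{0,1\}$ whenever $|h_1|\ne|h_2|$. By continuity, $\Phi$ is identically $0$ or identically $1$ on each open orthant. The second possibility would make $C$ unbounded. So $\varepsilon\equiv0$. ∎

### 5.2 A Nonstationary Construction

**Proposition 4.** *Let $D\ge2$ and $\phi(u)=[1+\lambda e^{-2(u_1+\cdots+u_D)}]^{-1}$, where $\lambda>0$ is so large that $\phi<(1+e)^{-D}$ on $[0,1]^D$. Put*

$$
\varepsilon(u,v)=\varepsilon(v,u)=(-1)^{D-1}\phi(u)\prod_{i=1}^D2\sinh(v_i-u_i),\qquad u\le v,
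$$

*and $\varepsilon=0$ on incomparable pairs. Then $e^{-\|u-v\|_1}+\varepsilon(u,v)$ is an LMCF on $[0,1]^D$. It agrees with the exponential covariance on every axis-parallel hyperplane, but it is not a rescaled composite MCF.*

*Proof.* By symmetry, it suffices to check (15) in the first coordinate. The vector $f$ is $(-1)^{D-1}2\phi(u)\sinh\tau$ times the tensor product of the functions

$$
y\mapsto2\sinh((y-s_i)\vee0)=e^{y-s_i}-e^{-|y-s_i|}.
$$

On $S_i$, the first term on the right is a multiple of the covariance column at $\max S_i$, and the second is the column at $s_i$. Since $g$ vanishes whenever a coordinate equals $\max S_i$, we get

$$
f^\intercal K_S^{-1}g=2\phi(u)\sinh(\tau)\,g(s).
$$

Unless $s_i<t_i$ for all $i$, every term of (15) is zero. In the remaining case, (15) follows from

$$
[e^{-\tau}+2\phi(u)\sinh\tau]\,\phi(x_2,s)=e^{\tau}\phi(u),\qquad e^{\tau}\sinh\tau'+e^{-\tau'}\sinh\tau=\sinh(\tau+\tau').
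$$

It remains to check positive definiteness. If the matrices of all pairs of consecutive slices are positive definite, then by (2) the whole matrix is the covariance of a nondegenerate Gaussian Markov chain. Applying this in each direction reduces the question to the vertices of one box, with side lengths $\tau_i\le1$. There, the smallest eigenvalue of the exponential covariance matrix is $\prod_i(1-e^{-\tau_i})$. The perturbation has only two nonzero entries, and its norm is

$$
\phi\prod_i2\sinh\tau_i=\phi\prod_i(1+e^{\tau_i})(1-e^{-\tau_i}),
$$

which is smaller.

Finally, the correlation of a rescaled composite MCF is determined by its restrictions to axis-parallel lines. Here those restrictions are exponential, while $\varepsilon\not\equiv0$. ∎

## 6 Concluding Remarks

Nearest-neighbor precision matrices on all lattices do not require separability. For continuous, strictly positive definite covariances on an open planar rectangle, the possibilities on each compact subrectangle are the star, pinned, and coupled sheets, up to rescaling and reflection. Their precision matrices are explicit and can be used in the same sparse computations as composite MCFs. Under stationarity on $\mathbb R^D$, by contrast, the composite construction of Ding and Zhang (2018) already gives every example.

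Two questions remain open. One is the classification for $D\ge3$, where Proposition 4 shows that lower-dimensional sections do not determine the covariance. The other is statistical. We have not studied how to estimate the bivariate function $G$, or when its flexibility improves prediction.

## Appendix A: Proof of Lemma 4

Choose $s<\min J$ and $t>\max J$ so that $k$ is defined on $I\times[s,t]$. Apply Lemma 3 there with conditioning set $\{s,t\}$ and $L=(s,t)$. Let $o_1$ be both left-clean and right-clean. For $x,x'$ as in Lemma 4, every $r_x(y)$ is then uncorrelated with $Z(x',s)$ and $Z(x',t)$.

**Regression between two columns.** Let $S=\{y_1<\cdots<y_m\}\subset J$, and form $S^*$ by adjoining $y_0=s$ and $y_{m+1}=t$. For the slices over $S^*$, let $M=K_{x'x}K_{xx}^{-1}$, and let $\zeta_j$ be component $j$ of $K_{xx}^{-1}Z(x,S^*)$. Then $M_{ij}=\operatorname{Cov}(Z(x',y_i),\zeta_j)$.

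Fix $1\le j\le m$. The variable $\zeta_j$ involves only the levels $y_{j-1},y_j,y_{j+1}$ and is uncorrelated with $Z(x,y_i)$ for $i\ne j$. In particular, it is a linear combination of the residuals $r_x(y_i)$. So it is uncorrelated with $V(s)$ and $V(t)$, where $V(y)=(Z(x,y),Z(x',y))^\intercal$. For $i<j$, the Markov property of $V$ gives

$$
0=\operatorname{Cov}(V(s),\zeta_j)=\operatorname{Cov}(V(s),V(y_i))\,[\operatorname{Var}V(y_i)]^{-1}\operatorname{Cov}(V(y_i),\zeta_j).
$$

The first two matrices on the right are nonsingular, so $M_{ij}=0$. The same holds for $i>j$, using $V(t)$.

Thus column $j$ of $M$ has only a diagonal entry, and this entry is nonzero because $M$ is nonsingular. It follows that the regression of $Z(x',y_j)$ uses only the levels $s,y_j,t$. Hence $M_{jj}$ does not depend on the other levels, and it equals $A_{xx'}(y_j)$, where

$$
A_{xx'}(y)=\frac{\operatorname{Cov}(Z(x',y),r_x(y))}{\operatorname{Var}r_x(y)}.
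$$

This function is continuous, never vanishes for the pairs under consideration, and equals $1$ at $x'=x$. It is therefore positive. By (2), $A_{o_1x'}=A_{o_1x}A_{xx'}$.

**Precision entries.** On $\{x,x'\}\times S^*$, we have $Q_{x'x}=-Q_{x'x'}M$. Therefore

$$
Q((x',y_i),(x,y_j))=-A_{xx'}(y_j)\,Q((x',y_i),(x',y_j)),\qquad 1\le i,j\le m. \tag{16}
$$

By the Markov property, deleting levels $s$ and $t$ changes only entries within level $y_1$ and within level $y_m$. So (16) also holds on $\{x,x'\}\times S$, except possibly for $i=j\in\{1,m\}$.

When $m=2$ and $i\ne j$, both entries in (16) are nonzero. Otherwise the $2\times2$ block of $Q$ between the two levels would have a zero row. That block is, up to sign, a positive definite matrix times a regression matrix, and it is nonsingular by Lemma 1.

**A common rescaling.** Exchanging the coordinates gives a level $o_2$ and positive functions $B_{yy'}(x)$ with the same properties. For $x\ne o_1$ and $y\ne o_2$, consider the precision matrix of the rectangle spanned by $o$ and $(x,y)$. Applying (16) in each direction gives

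$$
\frac{A_{o_1x}(y)}{A_{o_1x}(o_2)}=\frac{Q((x,o_2),(o_1,y))}{Q((x,y),o)}=\frac{B_{o_2y}(x)}{B_{o_2y}(o_1)}.
$$

We may therefore define the continuous positive function

$$
a(x,y)=A_{o_1x}(y)B_{o_2y}(o_1)=B_{o_2y}(x)A_{o_1x}(o_2).
$$

For pairs directed away from the center, it satisfies $a(x',y)/a(x,y)=A_{xx'}(y)$ and $a(x,y')/a(x,y)=B_{yy'}(x)$. The precision entries of $Z/a$ are $a(u)a(v)Q(u,v)$. They satisfy (16) and its counterpart in the other direction with $A=B=1$, which is the assertion. ∎

## Appendix B: Proof of Proposition 2

Denote the southwest, northwest, southeast, and northeast vertices of a rectangle by $m,u,v,z$.

In a star sheet, formula (4) shows that a rectangle within one quadrant is regular at the three vertices other than the one farthest from $o$. In Example 2,

$$
\begin{aligned}
k(u,v)k(m,m)-k(u,m)k(m,v)&=-F(m)[F(u)-F(m)][F(v)-F(m)],\\
k(u,v)k(z,z)-k(u,z)k(z,v)&=[1-F(z)][F(m)F(z)-F(u)F(v)].
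\end{aligned}
$$

For $F=xy(x+y)/2$, both are nonzero, the second because $\partial_x\partial_y\ln F<0$. Every rectangle thus fails to be regular at two vertices. This proves the first claim.

Example 3 factorizes in the northwest-to-southeast order, with factors

$$
p=e^x+e^{-y}-1,\qquad q=e^{-x}+e^y-1.
$$

By (14), it does not factorize in the usual order. Suppose that it equals $a(u)a(v)k_0(u,v)$, where $k_0$ is a possibly reflected star sheet or pinned sheet. By Theorem 2, in either case $k_0$ is a pinned sheet for the northwest-to-southeast order, possibly with zero strengths.

Work inside one nondegenerate quadrant of the underlying balanced sheet. At least one of the two factors in the proof of Theorem 2 depends there on at most one coordinate. Call it $h$. Factors are unique up to constants, so Lemma 2 shows that $g=ah$ is a nonzero combination $\alpha p+\beta q$.

For each rectangle in this quadrant, $k_0$ satisfies $Q(m,z)=Q(u,v)\ne0$ by (3), (5), and Lemma 2. Example 3 satisfies the same identity, by (3) and the independence of its cell increments. Hence $a(m)a(z)=a(u)a(v)$, and so $g(m)g(z)=g(u)g(v)$.

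Write $g=A(x)+B(y)$, with $A=\alpha e^x+\beta e^{-x}$ and $B=\alpha e^{-y}+\beta e^y-\alpha-\beta$. Then

$$
g(m)g(z)-g(u)g(v)=-[A(x')-A(x)][B(y')-B(y)].
$$

So $A$ or $B$ is constant on an interval. This forces $\alpha=\beta=0$, a contradiction. ∎
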